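# ON THE ORDER OF CONVERGENCE OF MIN/SUP VALUES IN OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

We determine the worst-case order of convergence of the optimal values in the primal/dual scheme of Wright and Bagh. The problems considered are smooth and control-affine, with bounded controls and with pure state constraints imposed by a finite distance penalty. If the cost is $|u|^p$, $p\ge2$, plus terms convex in the control, the order is $\min\{2,p/(p-2)\}$. For $p\ge4$, adapted partitions and polynomials of any fixed degree do not raise the order of the unsmoothed scheme. If the cost is merely convex in the control, the order is one, and the min/sup points can fail to converge in norm to a unique, constant solution.

## 1. Introduction

Consider the problem of minimizing

$$J(u)=\int_0^1\big[\psi(u)+\phi(t,u,x)+\operatorname{dist}\big(f(t,x),E\big)\big]dt\tag{1.1}$$

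subject to

$$x'=g_0(t,x)+G(t,x)u,\qquad x(0)=x_0,\qquad u(t)\in U.\tag{1.2}$$

The last term of (1.1) penalizes the constraint $f(t,x)\in E$, with the weight absorbed into $f$ and $E$. The integrand is convex in $u$ but need not be convex in $(u,x)$. The solutions are therefore min/sup points of a Lagrangian that may have no saddle point.

Wright [13] approximated convex control problems by taking both the control and the multiplier to be step functions. Bagh [2, Theorem 5.4] carried the scheme over to non-convex problems, using a variant of the lopsided convergence of Attouch and Wets [1]. His conclusion is that weak cluster points in $L^p$ of the discrete min/sup points solve the problem. We ask what rate can be attached to this conclusion, and whether the weak topology is needed.

The answer depends on how degenerate the convexity in $u$ is. Suppose that the data are smooth, that $U$ is compact and convex, and that $\psi-c|u|^p$ is convex for some $c>0$. Let $p=\infty$ stand for plain convexity of $\psi$. We show that on a partition of mesh $h$ the error in the optimal value, apart from smoothing of the penalty, is $O(h^\alpha)$, where

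$$\alpha=\begin{cases}2,&2\le p\le4,\\ p/(p-2),&4\le p<\infty,\\ 1,&p=\infty.\end{cases}\tag{1.3}$$

We then construct examples showing that none of these exponents can be increased.

The classical error estimates under state constraints rely on coercivity and on regularity of the solution. See Hager and Ianculescu [7] for dual approximations, and Dontchev and Hager [5] and Bonnans and Festa [4] for the Euler scheme. Neuenhofen and Kerrigan [9] drop coercivity, but assume that a solution can be approximated to a given order. Without such assumptions, first order estimates are available [3]. Veliov [11, 12] obtained orders above one for step controls, under structural conditions and without state constraints. Royset and Wets [10] quantified lopsided convergence in an abstract setting.

Our upper bound assumes nothing about the solutions or the multipliers, and it holds on arbitrary partitions. To our knowledge, the exponent (1.3), with its transition at $p=4$, and the matching examples are new.

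Section 2 describes the scheme, and Section 3 contains the upper bound. In Section 4, averaging the constraint creates oscillations that make the discrete value too low. In Section 5, the discrete value is too high, whatever partition is used. The examples that attain (1.3) exactly for $4<p<\infty$ depend on the number of cells, through a dilation. We also give a single problem that attains it up to a squared logarithm.

## 2. Preliminaries

A *control* is a measurable map from $[0,1]$ to $U\subset\mathbb R^m$. Fix $M\ge1$ and $p\in[2,\infty]$.

*Assumptions on the dynamics and the constraints.* The sets $U$ and $E$ are nonempty, compact, and convex. The set $U$ and all trajectories of (1.2) lie in balls of radius $M$ about the origin. The maps $g_0$, $G$, $f$, and $\phi$ have $C^3$ norms at most $M$ on the region $0\le t\le1$, $|u|\le M$, $|x|\le M$.

*Assumptions on the cost.* The function $\phi(t,\cdot,x)$ is convex on $U$. The function $\psi$ is continuous and convex on $U$. If $p<\infty$, then $\psi-|\cdot|^p/M$ is also convex on $U$.

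Let $I_1(u)=\int_0^1(\psi+\phi)\,dt$ and $\theta=\operatorname{dist}(\cdot,E)$. For $\epsilon\ge0$, let $\theta_\epsilon$ be the Moreau envelope of $\theta$, so that $\theta_\epsilon^*=\theta^*+\frac\epsilon2|\cdot|^2$. In [2], $\epsilon=1/n$. The Lagrangian is

$$L_\epsilon(u,v)=I_1(u)+\int_0^1\big[\langle v,f(t,x)\rangle-\theta^*_\epsilon(v)\big]dt.\tag{2.1}$$

We have $J(u)=\sup_{v\in L^2}L_0(u,v)$, and we write $V=\inf J$.

Let $\Pi$ be a partition of $[0,1]$ into intervals, called cells. The supremum of (2.1) over step functions $v$ on $\Pi$ is

$$J_{\Pi,\epsilon}(u)=I_1(u)+\sum_{A\in\Pi}|A|\,\theta_\epsilon\Big(\frac1{|A|}\int_Af(t,x)\,dt\Big).\tag{2.2}$$

The *discrete min/sup points* minimize (2.2) over step controls on $\Pi$, and $V_{\Pi,\epsilon}$ is the minimum. We omit $\epsilon$ when it is zero. Since $\theta$ is convex and 1-Lipschitz, every control satisfies

$$J_\Pi(u)-\epsilon/2\le J_{\Pi,\epsilon}(u)\le J_\Pi(u)\le J(u).\tag{2.3}$$

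The uniform partition with $N$ cells is denoted by $\Pi_N$.

*Remark 2.1.* In [2], the cost is finite on all of $L^p$. Suppose that $\phi$ is affine in $u$, that its coefficients and $g_0,G$ are globally bounded and Lipschitz, and that $f$ is globally Lipschitz. Then $J-\int\psi$ and $J_{\Pi,\epsilon}-\int\psi$ are uniformly Lipschitz on bounded subsets of $L^1$. For $\psi=|u|^p/p$, truncating a nearly optimal control at a large level therefore lowers its cost, so the bound on the controls is no restriction.

Conversely, in the examples below we can cut off $\phi$ outside the reachable states and replace the constraint $u\in U$ by the cost $\lambda\operatorname{dist}(u,U)+\operatorname{dist}(u,U)^2$. For large $\lambda$, projection onto $U$ lowers the cost of nearly optimal controls. Hence $V$, $V_{\Pi,\epsilon}$, and the min/sup points do not change.

*Remark 2.2.* In [2], $f$ may also depend on $u$, but this requires some restriction even for convergence. Take $x'=u$, $x(0)=0$, the cost $x^2+u^2/2$, $f=u^2$, and $E=\{1\}$. Since $u^2/2+|u^2-1|\ge1/2$, comparison with alternating controls $\pm1$ shows that $V=1/2$. It also shows that the discrete min/sup points on $\Pi_N$ tend weakly to $0$ as $N\to\infty$ and $\epsilon\to0$. However, $J(0)=1$.

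## 3. Order of convergence

In this section, $C$ and the constants in $O(\cdot)$ depend only on $M$, $p$, and the dimensions.

**THEOREM 3.1.** *Under the assumptions of Section 2, let $\Pi$ be any partition, $h$ the length of its longest cell, and $\epsilon\ge0$. Then*

$$V-Ch^\alpha-\epsilon/2\le V_{\Pi,\epsilon}\le V+Ch^\alpha.\tag{3.1}$$

The proof replaces a control by a step control through a tridiagonal averaging. The resulting errors are paid for by the decrease in $\int\psi$. We need a definition and five lemmas.

*Definition 3.2.* Let $0=a_0<\dots<a_n=1$, and let $c_1,\dots,c_n\in[0,1]$ satisfy $c_j<a_j<c_{j+1}$ for $1\le j<n$. Put $A_i=[a_{i-1},a_i]$ and $D_j=[c_j,c_{j+1}]$. Let $\mathcal A$ consist of the $A_i$. Let $\mathcal D$ consist of the $D_j$ and of the *end intervals* $[0,c_1]$ and $[c_n,1]$, when these are nondegenerate. We say that $(\mathcal A,\mathcal D)$ *interlace at scale* $h\le1$ if all these intervals have length at most $h$.

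Fix such a pair and a control $u$. Let $\chi_i$ be continuous, affine on each $D_j$, constant on the end intervals, equal to $1$ at $c_i$, and equal to $0$ at the other $c_k$. Identify a vector $(\zeta_i)$ with the step function equal to $\zeta_i$ on $A_i$. Define a tridiagonal matrix $B$ by

$$(B\zeta)_i=\int_0^1\chi_i\zeta\,dt+h^2\sum_j(\zeta_{j+1}-\zeta_j)\,\chi_i'|_{D_j}.$$

Its row sums are $\int\chi_i>0$, its column sums are $|A_i|$, and

$$B_{j,j+1},\ B_{j+1,j}\le\frac{|D_j|}2-\frac{h^2}{|D_j|}\le-\frac{h^2}{2|D_j|}.\tag{3.2}$$

Thus $B$ is strictly diagonally dominant and has a nonnegative inverse. Define a step function $z$ on $\mathcal A$ by

$$(Bz)_i=\int_0^1\chi_iu\,dt,\qquad i=1,\dots,n.\tag{3.3}$$

Put $\delta_j=z_{j+1}-z_j$ and $W(t)=\int_0^t(z-u)$.

**LEMMA 3.3.** *The function $z$ is a control. For every continuous convex $F$ on $U$,*

$$\big(BF(z)\big)_i\le\int\chi_iF(u),\qquad\int F(z)\le\int F(u).\tag{3.4}$$

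*Moreover, $W(1)=0$, and for all $j$ and $t$,*

$$\int_{D_j}W=h^2\delta_j,\qquad|W(t)|\le Ch,\qquad\Big|\int_0^tW\Big|\le Ch^2.\tag{3.5}$$

*Proof.* Since $B^{-1}\ge0$ and the row sums are $\int\chi_i$, each $z_i$ is a weighted mean of $u$. Hence $z_i\in U$. Row $i$ of (3.3) expresses $z_i$ as a convex combination of its neighbors and of $\int\chi_iu/\int\chi_i$. Jensen's inequality gives the first part of (3.4), and summation gives the second.

Summing (3.3) gives $W(1)=0$. Integration by parts then turns (3.3) into

$$\sum_j\chi_i'|_{D_j}\Big(h^2\delta_j-\int_{D_j}W\Big)=0.$$

Taking $i=1,2,\dots$ in turn proves the identity in (3.5).

The function $W$ is $2M$-Lipschitz and vanishes at $0$ and $1$. By telescoping, its integral between any two nodes of $\mathcal D$ is $O(h^2)$. Every $t$ lies between two such nodes whose distance is in $[h,2h]$. Hence $|W(t)|\le Ch$, and the last bound follows. □

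We measure the oscillation of the controls by

$$b_j=|z_j|+|z_{j+1}|,\qquad s_j=\frac{h|\delta_j|}{|D_j|}+\Big(\frac1{|D_j|}\int_{D_j}|u-z|^2\Big)^{1/2},$$

$$\rho=h^2+h\sum_j|D_j|(b_j+s_j)s_j.\tag{3.6}$$

For $q\ge2$, let $\Gamma_q=\int(|u|^q-|z|^q)$. This is nonnegative by (3.4).

**LEMMA 3.4.** *For $2\le q\le\bar q<\infty$, we have $\Gamma_q\le2\Gamma_{\bar q}^{q/\bar q}$. Furthermore,*

$$\rho\le h^2+Ch\,\Gamma_4^{1/2},\qquad\int(|u|+|z|)|W|\le C\rho.\tag{3.7}$$

*Proof.* For $\lambda>0$, the function $|w|^{\bar q}-\lambda^{\bar q-q}|w|^q$ is at least $-\lambda^{\bar q}$, and its positive part is convex. Applying (3.4) to the positive part gives $\lambda^{\bar q-q}\Gamma_q\le\Gamma_{\bar q}+\lambda^{\bar q}$. Letting $\lambda^{\bar q}\downarrow\Gamma_{\bar q}$ proves the first claim.

For differentiable $F$, write $F(w|\zeta)=F(w)-F(\zeta)-\langle\nabla F(\zeta),w-\zeta\rangle$. Equality holds in (3.4) for affine functions. Therefore

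$$\int\big(F(u)-F(z)\big)=\sum_i\int\chi_iF(u|z_i)+\sum_{i\ne k}|B_{ik}|F(z_k|z_i).\tag{3.8}$$

On $D_j$ we have

$$|u-z|\le\chi_j|u-z_j|+\chi_{j+1}|u-z_{j+1}|+|\delta_j|.\tag{3.9}$$

With $F=|\cdot|^2$, the relations (3.2), (3.8), and (3.9) give

$$\sum_j|D_j|s_j^2\le C\Gamma_2\le C\Gamma_4^{1/2}.$$

Next take $F=|\cdot|^4$, and put $R(w,\zeta)=(|w|+|\zeta|)|w-\zeta|$. Then

$$F(w|\zeta)=(|w|^2-|\zeta|^2)^2+2|\zeta|^2|w-\zeta|^2\ge R(w,\zeta)^2/9.$$

To see the inequality, use the first term if $|w|\ge2|\zeta|$ and the second otherwise. We also have $b_j|\delta_j|=R(z_j,z_{j+1})$ and, for $i=j,j+1$,

$$b_j|u-z_i|\le(2|z_i|+|\delta_j|)|u-z_i|\le3R(u,z_i)+R(z_j,z_{j+1}).$$

Hence (3.2), (3.8), and (3.9) give $\sum|D_j|b_j^2s_j^2\le C\Gamma_4$. The bound on $\rho$ follows from the Cauchy–Schwarz inequality.

Finally, (3.5) gives $|W|\le hs_j$ on $D_j$, where the mean of $|u|+|z|$ is at most $2b_j+s_j$. The end intervals contribute $O(h^2)$. □

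Let $x$ and $y$ be the trajectories of $u$ and $z$, and put $\bar G(t)=G(t,x(t))$. The change of variables in the next lemma is Goh's transformation [6].

**LEMMA 3.5.** *Uniformly on $[0,1]$, we have $y-x=O(h)$ and $y-x=\bar GW+O(\rho)$.*

*Proof.* Let $g(t,x,u)=g_0+Gu$ and $e=y-x-\bar GW$. Then $e(0)=0$ and

$$e'=g(t,y,z)-g(t,x,z)-\bar G'W.$$

Gronwall's inequality gives $e=O(h)$, and so $y-x=O(h)$. Expand $g$ about $x$ and collect the terms that contain no control. This yields a matrix function $P$, with Lipschitz norm at most $C$, such that

$$e'=P(t)W+O\big(|e|+(|u|+|z|)|W|+h^2\big).\tag{3.10}$$

By (3.5) and integration by parts, $\int_0^tPW=O(h^2)$. Now integrate (3.10), and use (3.7) and Gronwall's inequality. □

The next lemma bounds the full penalty of $z$ by the averaged penalty of $u$. Its main step is a discrete form of Kato's inequality [8].

**LEMMA 3.6.** *Let $X=f(t,x(t))$ and $Y=f(t,y(t))$. Then*

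$$\int_0^1\theta(Y)\le\sum_{D\in\mathcal D}|D|\,\theta\Big(\frac1{|D|}\int_DX\Big)+C\rho.$$

*Proof.* For a continuous function $Z$, let $\hat Z$ be its piecewise affine interpolant at the $a_i$. Let $[\hat Z']_j$ be the jump of the slope at $a_j$, and set

$$\Lambda_jZ=\frac1{|D_j|}\Big(\int_{D_j}\hat Z-h^2[\hat Z']_j\Big).$$

This is a combination of $Z(a_{j-1})$, $Z(a_j)$, and $Z(a_{j+1})$ whose coefficients sum to one. The two outer coefficients are negative, because $|A|/2-h^2/|A|<0$ for $A=A_j,A_{j+1}$. Thus $Y(a_j)$ is a convex combination of $\Lambda_jY$ and $Y(a_{j\pm1})$. It follows that $\theta(\Lambda_jY)\ge\Lambda_j(\theta\circ Y)$.

Inside each $A_i$ we have $|Y'|+|Y''|\le C$, so $\hat Y=Y+O(h^2)$. The interpolant of $\theta\circ Y$ dominates $\theta(\hat Y)$, and its slopes are bounded. Since the jumps telescope,

$$\sum_j|D_j|\theta(\Lambda_jY)\ge\int_{c_1}^{c_n}\theta(Y)-Ch^2.\tag{3.11}$$

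Let $T_j=(f_xG)(a_j,y(a_j))$. The jump of $Y'$ at $a_j$ is $T_j\delta_j$, and therefore

$$[\hat Y']_j=T_j\delta_j+O(|A_j|+|A_{j+1}|).$$

By Lemma 3.5, $Y-X=T_jW+O(\rho)$ on $D_j$. The identity in (3.5) now gives

$$|D_j|\Lambda_jY-\int_{D_j}X=O\big(\rho(|A_j|+|A_{j+1}|)\big).$$

Insert this in (3.11), using that $\theta$ is Lipschitz. On an end interval, $Y$ is within $O(h)$ of the mean of $X$, which contributes an error $O(h^2)$. □

**LEMMA 3.7.** *We have $\int\phi(t,z,y)\le\int\phi(t,u,x)+C\rho$.*

*Proof.* By Lemma 3.5,

$$\phi(t,z,y)-\phi(t,z,x)=\phi_x(t,0,x)\bar GW+O(|z||W|+\rho).$$

The coefficient of $W$ is Lipschitz in $t$, so the integral is $O(\rho)$ by (3.5) and (3.7).

It remains to compare $\int F(t,z)$ with $\int F(t,u)$, where $F(t,w)=\phi(t,w,x(t))$. Put $H=\nabla_wF$. Then $\partial_tH(t,w)=\beta(t)+O(|w|+|u(t)|)$, where $\beta(t)=(\phi_{ut}+\phi_{ux}g_0)(t,0,x(t))$ is Lipschitz. Hence, for $t,t'\in D_j$,

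$$H(t,w)-H(t',w)=(t-t')\beta(a_j)+O\big(|D_j|(|D_j|+|w|+b_j+s_j)\big).\tag{3.12}$$

Let $\tilde F(t,w)=\sum_i\chi_i(t)F(c_i,w)$. Apply row $i$ of (3.4) to $F(c_i,\cdot)$ and sum over $i$. We obtain

$$\int\tilde F(t,z)+\sum_j\frac{h^2}{|D_j|}\int_0^1\big\langle H(c_{j+1},z_j+\lambda\delta_j)-H(c_j,z_j+\lambda\delta_j),\delta_j\big\rangle d\lambda\le\int\tilde F(t,u).$$

By (3.12) and $h|\delta_j|\le|D_j|s_j$, the sum equals $h^2\sum\langle\beta(a_j),\delta_j\rangle+O(\rho)$. Summation by parts shows that this is $O(\rho)$.

Finally, (3.12) gives $\nabla_w(F-\tilde F)=O(h(h+|w|+b_j+s_j))$ on $D_j$, because the terms containing $\beta$ cancel. On the segment from $z$ to $u$ we have $|w|\le b_j+|u-z|$. On the end intervals the gradient is $O(h)$. Thus

$$\int\big|(F-\tilde F)(t,z)-(F-\tilde F)(t,u)\big|\,dt\le C\rho.\qquad\square$$

*Proof of Theorem 3.1.* If $p<4$, then $|w|^p-c|w|^4$ is convex on $|w|\le M$ for small $c>0$. We may therefore assume $p\ge4$.

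For finite $p$, (3.4) gives $\int\psi(z)\le\int\psi(u)-\Gamma_p/M$. Lemmas 3.4, 3.6, and 3.7, together with Young's inequality, give

$$J(z)\le J_{\mathcal D}(u)+Ch^2+Ch\,\Gamma_p^{2/p}-\Gamma_p/M\le J_{\mathcal D}(u)+Ch^\alpha.\tag{3.13}$$

For $p=\infty$, the final bound follows from $\int\psi(z)\le\int\psi(u)$ and $\Gamma_4\le M^4$.

First take $\mathcal A=\Pi$, with the midpoints of its cells as the $c_i$. By (2.3) and (3.13),

$$V_{\Pi,\epsilon}\le J(z)\le J(u)+Ch^\alpha.$$

Next take the nodes of $\Pi$ as the $c_i$, and its midpoints as $a_1,\dots,a_{n-1}$. Then $\mathcal D=\Pi$, and

$$V\le J(z)\le J_{\Pi,\epsilon}(u)+\epsilon/2+Ch^\alpha.$$

Since $u$ is arbitrary, (3.1) follows. □

*Remark 3.8.* Apply the second choice of nodes to a discrete min/sup point. One solution of (3.3) then produces a control $z$ with $J(z)\le V+Ch^\alpha+\epsilon/2$.

*Remark 3.9.* For $2\le p\le4$, sharpness is elementary. Take $U=[-1,1]$, $\psi=u^2/2$, $\phi=-tu$, $f=0$, and $E=\{0\}$. Every partition with $N$ cells gives $V_{\Pi,\epsilon}-V=\sum|A|^3/24\ge1/(24N^2)$.

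## 4. Examples I

From now on $4\le p\le\infty$, and $p'$ is the conjugate exponent. Let $\psi_p=|\cdot|^p/p$ and $\psi_\infty=0$. With a time scale $\nu\in(0,1]$ we associate a speed $a$ and a radius $r$:

$$a=\nu^{1/(p-2)},\qquad r=\nu a.\tag{4.1}$$

Here $a=1$ if $p=\infty$. In all cases,

$$ra=r^{p'}=\nu^\alpha,\qquad\psi_p(aw)=\nu^\alpha\psi_p(w).\tag{4.2}$$

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=e^{2\pi i/3}$, and let $K$ be the triangle with vertices $1,\omega,\omega^2$. Consider

$$x'=u,\quad x(0)=0,\quad|u|\le1,\quad\psi=\psi_p,\quad\phi=-\langle ix,u\rangle,\quad f=\kappa x,\quad E=\kappa rK.\tag{4.3}$$

The assumptions of Section 2 hold with $M$ independent of $r$. The cost rewards the area swept out by $x$, and the scheme tests the constraint only at the midpoints of the cells.

**THEOREM 4.1.** *Fix a sufficiently large $\kappa$. There is $c>0$ such that, for all large $N$, problem (4.3) with $\nu=1/(2\sqrt3N)$ satisfies*

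$$V_{\Pi_N,\epsilon}\le V-cN^{-\alpha}\qquad\text{for every }\epsilon\ge0.$$

*Proof.* We bound $V$ from below by a calibration. Let $S$ be smooth, compactly supported, and equal to $\frac2{15}\operatorname{Im}x^3$ near $K$. On $K$,

$$|ix-\nabla S|^2=|x-\tfrac25\bar x^2|^2.$$

This function is subharmonic and invariant under $x\mapsto\omega x$. On the side $x=-\frac12+iy$, $y^2\le\frac34$, it equals $(9-3y^2+4y^4)/25\le9/25$. Hence $|ix-\nabla S|\le3/5$ on $K$.

Let $S_r(x)=r^2S(x/r)$, and let $\kappa$ exceed the Lipschitz constant of $ix-\nabla S$. For all $x$ and all $|u|\le1$,

$$\langle ix,u\rangle\le\langle\nabla S_r(x),u\rangle+\tfrac35r|u|+\kappa\operatorname{dist}(x,rK).$$

Integration and Young's inequality give

$$V\ge-(3/5)^{p'}\nu^\alpha/p'-Cr^2.\tag{4.4}$$

Now let $h=1/N$, so that $ha=2\sqrt3\,r$. On the first cell, move from $0$ to $2re^{-i\pi/3}$ at speed $a/\sqrt3$. This costs $O(hr)$. On the following cells use $u=ia\omega^k$, $k=0,1,\dots$. With this control the state moves from $2r\omega^ke^{-i\pi/3}$ to $2r\omega^ke^{i\pi/3}$. Its mean is the vertex $r\omega^k$, so no penalty is charged. The cost per unit time is $\psi_p(a)-ra=-\nu^\alpha/p'$. Hence

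$$V_{\Pi_N,\epsilon}\le-\nu^\alpha/p'+Chr.\tag{4.5}$$

Both $r^2$ and $hr$ are $o(\nu^\alpha)$. Comparing (4.4) with (4.5) proves the theorem. □

For $p=\infty$, the same effect occurs in a single problem with a constant solution. Let

$$\begin{gathered}x'=u,\qquad x(0)=0,\qquad U=\operatorname{conv}\{(0,1),(-1,0),(1,-1)\},\\ \psi=0,\qquad\phi=2x_1+2x_2+5x_2u_1,\qquad f=\kappa x,\qquad E=[0,2\kappa]^2.\end{gathered}\tag{4.6}$$

Along every trajectory, the penalty equals $\kappa\operatorname{dist}(x,\mathbb R^2_+)$.

**THEOREM 4.2.** *Fix a sufficiently large $\kappa$. Then $u=0$ is the only solution of (4.6), and $V=0$. With $h=1/N$,*

$$V_{\Pi_N,\epsilon}\le-h/6+Ch^2\qquad\text{for every }\epsilon\ge0.\tag{4.7}$$

*If $\epsilon_N\le h/6$, any corresponding discrete min/sup points $u_N$ converge weakly to $0$ in $L^2$, but $\|u_N\|_{L^1}\ge1/(13\kappa)$ for all large $N$.*

*Proof.* Let $S=2x_1x_2+\frac12(x_1-x_2)_+^2$. At the three vertices of $U$, the expression $x_1+x_2+3x_2u_1-\langle\nabla S,u\rangle$ takes the values

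$$(x_2-x_1)_+,\qquad x_1+(x_1-x_2)_+,\qquad3x_1+2x_2-2(x_1-x_2)_+.$$

These are nonnegative on $\mathbb R^2_+$. Thus $\phi-\frac53\langle\nabla S,u\rangle\ge|x|/3$ for $x\in\mathbb R_+^2$ and $u\in U$.

By homogeneity, for large $\lambda$ the function

$$\tilde S=\tfrac53S+\tfrac1{20}|x|^2+\lambda\operatorname{dist}(x,\mathbb R^2_+)^2$$

is nonnegative on $\mathbb R^2$. The function $\phi-\langle\nabla\tilde S,u\rangle-|x|/6$ is nonnegative on $\mathbb R^2_+$ and is Lipschitz in $x$, uniformly for $u\in U$. If $\kappa$ exceeds its Lipschitz constant, integration gives

$$J(u)\ge\tfrac16\int_0^1|x|\,dt.\tag{4.8}$$

This proves the first claim.

For (4.7), use $u=(\frac14,\frac14)$ on two cells, and then repeat the cycle $(-1,0)$, $(1,-1)$, $(0,1)$. The mean states in a cycle are $(0,h/2)$, $(0,0)$, $(h/2,0)$. The mean costs are $-3h/2$, $0$, $h$. No cell is penalized, and (4.7) follows.

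Finally, (2.3) and (4.8) give, for step controls,

$$J_{\Pi_N,\epsilon}(u)\ge\tfrac16\int|x|-\kappa h\|u\|_{L^1}-\epsilon/2.$$

Together with (4.7), this yields $\kappa\|u_N\|_{L^1}\ge\frac1{12}-Ch$ and $\int|x_N|=O(h)$. Since the controls are bounded, the latter implies weak convergence to $0$. □

*Remark 4.3.* The choice $\epsilon=1/n$, with increasing dyadic partitions of at most $n/6$ cells, is allowed in [2]. By Remark 2.1, the min/sup points in [2, Theorem 5.4] can therefore converge weakly and have no cluster point in norm. In (4.6), the solution is interior to $U$, and the state constraints are independent and of first order. The cycle satisfies the averaged constraints exactly, so a larger penalty does not remove the error (4.7).

## 5. Examples II

Section 4 leaves open whether a partition adapted to the problem, or a higher degree, could do better. For $k\ge0$, let $\mathcal P$ be the space of functions that are polynomials of degree at most $k$ on each cell of $\Pi$. Define

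$$V_\Pi^k=\inf_{u\in\mathcal P,\ u(t)\in U}\ \sup_{v\in\mathcal P}L_0(u,v).$$

Thus $V^0_\Pi=V_\Pi$.

On $\mathbb R^4=\mathbb C^2$, put

$$\Omega(x_1,x_2)=(ix_1,2ix_2)/\sqrt5,\qquad\gamma(s)=e^{s\Omega}(1,1).$$

The curve $\gamma$ is Carathéodory's trigonometric moment curve, and $K$ now denotes its convex hull. We have $|\gamma|=\sqrt2$, $|\Omega\gamma|=1$, $\langle\gamma,\Omega\gamma\rangle=0$, and $\|\Omega\|\le1$. With $a$ and $r$ as in (4.1), consider

$$x'=u,\quad x(0)=r\gamma(0),\quad|u|\le1,\quad\psi=\psi_p,\quad\phi=-\langle\Omega x,u\rangle,\quad f=2x,\quad E=2rK.\tag{5.1}$$

Again $M$ can be chosen independently of $\nu$.

**THEOREM 5.1.** *Let $4\le p\le\infty$ and $k\ge0$. There is $c>0$ with the following property. For every $N$, one can choose $\nu$ in (5.1) so that*

$$V_\Pi^k\ge V+cN^{-\alpha}$$

*for every partition $\Pi$ with at most $N$ cells.*

The obstruction is that no two tangent vectors of $\gamma$ point in opposite directions. We express this by the function

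$$\Phi(w)=\tfrac12\,5^{3/2}\operatorname{Im}(w_1^2\bar w_2)/|w|^2,\qquad\Phi(0)=0.$$

It is odd, positively homogeneous of degree one, and Lipschitz. It satisfies $\Phi(\Omega\gamma(s))=1$ for all $s$.

Let $\pi$ be the nearest point map onto $K$, and define

$$Q(x,w)=\psi_p(w)+1/p'-\langle\Omega\pi(x),w\rangle+\operatorname{dist}(x,K).\tag{5.2}$$

When $p=\infty$, we restrict $w$ to the unit ball.

**LEMMA 5.2.** *We have $Q\ge0$, with equality exactly at the pairs $(\gamma(s),\Omega\gamma(s))$. For every $\delta>0$,*

$$|x|+|w|\le C(1+Q),\qquad\big||w|-1\big|+|\Phi(w)-1|\le\delta+C_\delta Q.\tag{5.3}$$

*For all $x$ and all $|u|\le1$,*

$$\psi_p(u)-\langle\Omega x,u\rangle+2\operatorname{dist}(x,rK)+\nu^\alpha/p'\ge\nu^\alpha Q(x/r,u/a).\tag{5.4}$$

*Proof.* On $K$ we have $|\Omega x|\le1$. By strict convexity of the ball, equality holds only on $\gamma$. Young's inequality and its equality case give the first assertion.

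The first bound in (5.3) follows directly from (5.2). For the second, the left side is continuous, grows at most linearly, and vanishes where $Q$ does. The bound therefore follows from the first by compactness.

For (5.4), use $\langle\Omega x,u\rangle\le r\langle\Omega\pi(x/r),u\rangle+\operatorname{dist}(x,rK)$, together with (4.2) and $a\le1$. □

**LEMMA 5.3.** *Partition $[0,L]$ into at most $N$ cells. Let $\xi$ be continuous and piecewise polynomial of degree at most $k+1$, with $\xi(0)=\gamma(0)$. Let $\eta\in L^2$ be such that, on every cell, $\eta-\xi$ is orthogonal to the polynomials of degree at most $k$. Then*

$$L\le C_k\Big(N+\int_0^LQ(\eta,\xi')\,ds\Big),\tag{5.5}$$

*where $C_k\ge1$ depends only on $k$ and $p$.*

*Proof.* Let $A$ be a cell of length $\ell$, and put $Q_A=\int_AQ(\eta,\xi')$. Let $\bar\xi$ be the common projection of $\xi$ and $\eta$ onto the polynomials of degree at most $k$ on $A$. Call $A$ *long* if $\ell\ge1$. On a long cell, equivalence of norms on polynomials and (5.3) give

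$$\sup_A|\bar\xi|+\int_A|\bar\xi'|\le\frac C\ell\int_A|\eta|\le C(1+Q_A).\tag{5.6}$$

*The case $k\ge1$.* The difference $\xi-\bar\xi$ is a constant vector times the Legendre polynomial of degree $k+1$ on $A$. The modulus of the derivative of that polynomial is not constant. Its multiples therefore stay at a positive $L^1$ distance from the constant $1$. By scaling, there is $\delta>0$, depending only on $k$, such that

$$2\delta\ell\le\int_A\big||\xi'-\bar\xi'|-1\big|.$$

On a long cell, the right side is at most $\delta\ell+C(1+Q_A)$ by (5.3) and (5.6). Hence $\ell\le C(1+Q_A)$. This also holds for the other cells, and summation gives (5.5).

*The case $k=0$.* Now $\xi'=w$ is constant on $A$, and $\bar\xi$ is the value of $\xi$ at the midpoint. Since $\Phi$ is odd, homogeneous, and Lipschitz, the increment of $\Phi(\xi)$ over either half of $A$ is

$$\tfrac12\ell\,\Phi(w)+O\big(\min\{|\bar\xi|,\ell|w|\}\big).$$

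The minimum is at most $C(1+Q_A)$, by (5.6) if $A$ is long and by (5.3) otherwise. Moreover, (5.3) gives $\ell\Phi(w)\ge\ell/2-CQ_A$. Each increment is thus at least $\ell/4-C(1+Q_A)$.

If there is no long cell, then $L\le N$. Otherwise, let $\sigma$ be the midpoint of the last long cell, so that $L\le2\sigma+N$. Sum the increments up to $\sigma$. Since $\Phi(\xi(0))=0$, (5.6) gives

$$\sigma/2\le\Phi(\xi(\sigma))+C\sum_A(1+Q_A)\le C\sum_A(1+Q_A).\qquad\square$$

*Proof of Theorem 5.1.* The trajectory $x=r\gamma(t/\nu)$ has control $u=a\Omega\gamma(t/\nu)$, and it makes both sides of (5.4) vanish. Hence $V=-\nu^\alpha/p'$.

Let $u\in\mathcal P$ be a control with trajectory $x$. The functional $\int\theta$ is finite, convex, and continuous on $L^2$. Fenchel duality therefore gives

$$\sup_{v\in\mathcal P}\int\big[\langle v,2x\rangle-\theta^*(v)\big]=\inf_{y-x\perp\mathcal P}\int2\operatorname{dist}(y,rK).$$

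For each such $y$, we have $\int\langle\Omega x,u\rangle=\int\langle\Omega y,u\rangle$. Put $L=1/\nu$, $\xi(s)=x(\nu s)/r$, and $\eta(s)=y(\nu s)/r$. Then $\xi'(s)=u(\nu s)/a$. By (5.4) and (5.5),

$$\sup_{v\in\mathcal P}L_0(u,v)-V\ge\nu^{\alpha+1}\inf_y\int_0^LQ(\eta,\xi')\,ds\ge\nu^\alpha\big(C_k^{-1}-\nu N\big).$$

Choose $\nu=1/(2C_kN)$. □

Finally, we let the scale $\nu$ vary with time. This gives one problem that serves for all large $N$.

**THEOREM 5.4.** *For $4<p\le\infty$, there is a problem satisfying the assumptions of Section 2, with $\psi=\psi_p$ and with $g_0,G,f,\phi$ of class $C^\infty$, such that for some $c>0$ and all large $N$,*

$$V_{\Pi_N}\ge V+cN^{-\alpha}(\log N)^{-2}.$$

*Proof.* Let $\nu(t)=e^{-1/t}$, and define $a(t)$ and $r(t)$ by (4.1). The function $\mu=r'/a$ is a constant multiple of $\nu'$. Put

$$b=(1+2\mu^2)^{1/2},\qquad\Omega_t=(\Omega+\mu\,\mathrm{Id})/b.$$

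All these functions are smooth on $[0,1]$. They satisfy $|\Omega_t\gamma|=1$, $\|\Omega_t\|\le1$, and $\Omega_t\to\Omega$ as $t\to0$. Consider

$$\begin{gathered}x'=b(t)u,\qquad x(0)=0,\qquad|u|\le1,\qquad\phi=-\langle\Omega_tx,u\rangle,\\ f=4(x,r(t)),\qquad E=\{4(\lambda y,\lambda)\mid y\in K,\ 0\le\lambda\le1\}.\end{gathered}$$

The penalty vanishes for $x\in rK$. Since $|y|\le\sqrt2$ on $K$, it is at least $(4/\sqrt3)\operatorname{dist}(x,rK)$.

Let $Q_t$ be (5.2) with $\Omega_t$ in place of $\Omega$. Let $\Delta(t,x,u)$ be the integrand of $J$ plus $\nu(t)^\alpha/p'$. As in Lemma 5.2, for $t>0$,

$$\Delta(t,x,u)\ge\nu^\alpha Q_t(x/r,u/a)\ge0.\tag{5.7}$$

Choose $s(t)$ with $s'=1/\nu$ on $(0,1]$. Then $x=r\gamma(s)$ is a trajectory, with control $u=a\Omega_t\gamma(s)$, and $\Delta=0$ along it. Hence $V=-\int\nu^\alpha/p'$.

Let $h=1/N$, and let $u$ be a step control on $\Pi_N$. A subscript $i$ denotes the value at the midpoint $t_i$ of the $i$th cell. The error bound for the midpoint rule gives, uniformly in $u$,

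$$J_{\Pi_N}(u)-V=h\sum_i\Delta(t_i,x_i,u_i)+O(h^2).\tag{5.8}$$

By Lemma 5.2, there is $\delta>0$ such that $Q(x,w)\le\delta$ implies $|x|\le2$ and $\Phi(w)\ge1/2$. For a small constant $\tau>0$, consider the interval on which $\tau h/e\le\nu\le\tau h$. Its length is comparable to $(\log N)^{-2}$, and its endpoints tend to $0$.

Suppose that two consecutive midpoints in this interval both satisfy $Q(x_i/r_i,u_i/a_i)\le\delta$. We have $x_{i+1}-x_i=\lambda u_i+\lambda'u_{i+1}$ with $\lambda,\lambda'\ge h/2$. Since $\Phi$ is odd and Lipschitz,

$$\tfrac h4(a_i+a_{i+1})\le\Phi(\lambda u_i)-\Phi(-\lambda'u_{i+1})\le C|x_{i+1}-x_i|\le2C\tau h(a_i+a_{i+1}).$$

This is impossible if $\tau<1/(8C)$.

Thus $Q>\delta$ at one of any two consecutive midpoints in the interval. By (5.3), $Q_t\ge Q-o(1)(1+Q)$ as $t\to0$. For large $N$, (5.7) therefore gives $\Delta\ge ch^\alpha$ at these midpoints. The right side of (5.8) is then at least $ch^\alpha(\log N)^{-2}-Ch^2$. Since $\alpha<2$, the theorem follows. □

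*Remark 5.5.* By (2.3), Theorem 5.1 with $k=0$ and Theorem 5.4 persist, with $c$ halved, when $\epsilon$ does not exceed the stated lower bound on the error. In both theorems, the optimal trajectory we exhibited satisfies the state constraint, so $V$ is also the value of the constrained problem. Theorem 3.1 concerns the penalized value in general, and it does not cover mixed constraints $f(t,u,x)\in E$.
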